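# Learning Graphs with Multiple Connected Components: The Optimal Approximation Ratio

Claude

*Autonomous unpublished manuscript*

*Abstract*—Pavez, Egilmez and Ortega posed the problem of fitting a generalized graph Laplacian with $k$ connected components to a similarity matrix on $n$ vertices. We ask how well the components can be chosen in polynomial time, measuring a choice by the log-likelihood it loses against the unconstrained fit. We show that the best approximation ratio is $\Theta(\log n/\log\log n)$. It is attained, for all $k$, by minimum cuts in an explicit reweighting of the unconstrained fit. For every fixed $k\ge2$, any constant ratio is NP-hard, and a ratio $o(\log n/\log\log n)$ would refute the Exponential Time Hypothesis. The hardness comes from the Laplacian sign constraints, without which the case $k=2$ is solvable exactly in polynomial time. It also requires nearly collinear variables: for fixed $k$, we find an optimal partition in randomized polynomial time whenever the correlations are bounded away from one. Cutting or thresholding the similarity matrix directly can miss the optimum by a factor $\Omega(n)$.

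## I. INTRODUCTION

A graph with several connected components divides a dataset into groups of variables that can be modeled and processed separately. When the graph is learned from data, the groups and the edge weights have to be chosen together.

Pavez, Egilmez and Ortega [1] formulate this task for generalized graph Laplacian (GGL) matrices, which here means symmetric positive definite matrices with nonpositive off-diagonal entries. Given a similarity matrix $S$, they minimize
$$\mathcal J(L)=-\log\det L+\operatorname{tr}(SL)$$
over GGL matrices whose graph has a prescribed property. Their method consists of a graph topology inference (GTI) step, which selects a maximum weight subgraph of $S$, and a convex graph weight estimation (GWE) step.

For graphs with $k$ components, the GTI step is a minimum $k$-cut, which is tractable for fixed $k$. For $k=2$, the whole problem is tractable if the sign constraints are dropped. One might therefore expect this family to be easy. We ask how close to its optimum an efficient algorithm can actually come.

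**Problem 1.** Let $\hat L$ minimize $\mathcal J$ over all $n\times n$ GGL matrices. Given $2\le k\le n$, minimize the *loss*
$$\mathcal J(L)-\mathcal J(\hat L)$$
over GGL matrices $L$ whose graph has at least $k$ connected components. Denote the minimum by $\Delta^*$.

Subtracting $\mathcal J(\hat L)$ does not change the minimizers. It makes the objective nonnegative and independent of the units of the variables, so that approximation ratios are meaningful. For a sample covariance matrix, the loss is the likelihood ratio statistic divided by the sample size.

First, we bound the loss from deleting any set of edges by a sum of explicit edge costs computed from $\hat L$ (Theorem 1).

Second, we show that repeated minimum cuts for these costs give a ratio $O(\log n/\log\log n)$, uniformly in $k$ and $S$ (Theorem 2). For $k=2$, the loss of the cut is both $O(\exp(\Delta^*)-1)$ and $O(\Delta^*+\log n)$. These bounds meet when $\Delta^*$ is about $\log\log n$, which explains the ratio.

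Third, we give an exact algorithm that is polynomial for fixed $k$ when the correlations are bounded away from one (Theorem 3).

Finally, we prove that the order $\log n/\log\log n$ is optimal under the Exponential Time Hypothesis (ETH) [2], even for $k=2$ and positive definite $S$ (Theorem 4).

Section II reviews earlier work, and Section III gives the notation and the algorithm. Section IV compares the loss with cut weights, and Section V derives the guarantees. Lower bounds are proved in Section VI, and Section VII concludes.

## II. RELATED WORK

### A. Estimation of attractive Gaussian Markov random fields

The estimate $\hat L$ is studied in [3], [4]. Its components are those of the graph $\{ij:s_{ij}>0\}$ [1, Theorem 2]. The error bound in [1, Theorem 4] is additive and involves edge weights of the unknown optimum. The scheme of fitting, pruning and refitting appears as a baseline in [1]. It is combined with spectral sparsification in [5], which preserves the connected components.

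### B. Estimation of graphs with several components

Covariance thresholding is a common way to select blocks [6], [7]. Kumar et al. [8] impose $k$ components on a combinatorial Laplacian through its spectrum and prove convergence of their iteration. In [9] the partition is given in advance. We know of no earlier approximation ratio or inapproximability result for the loss in Problem 1.

If $S\succ0$ and the signs are unconstrained, a block $U$ costs $\log\det S_U$, a submodular function. The same holds with sign constraints when $S^{-1}$ is itself a GGL matrix. The best partition can then be found in polynomial time for $k=2$ [10], [11], and indeed for $k\le5$ [12]. Table I summarizes the comparison.

| Model | Method | Guarantee |
|---|---|---|
| No sign constraints, $k\le 5$ | submodular partitioning [10]–[12] | exact |
| Combinatorial Laplacian | spectral constraints [8] | convergence |
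| GGL | minimum cut in $S$ [1] | additive bound; ratio $\Omega(n)$ by Proposition 1 |
| GGL | Algorithm 1 | ratio $O(\log n/\log\log n)$, optimal under ETH |

TABLE I: Learning graphs with $k$ connected components.

### C. Techniques

We use the greedy splitting procedure of Saran and Vazirani [13] and the cut enumeration of Karger and Stein [14]. The closed walk expansion of the determinant is the loop measure described in [15]. The distance $-\log\sigma_{ij}$ and its spanning trees are used in [4]. Rescaling a GGL matrix to be diagonally dominant is standard and is used in [5]. The Cauchy–Binet step in Theorem 1 is a familiar argument from work on Brascamp–Lieb inequalities [16]. The bridges in Lemma 5 are a discrete form of the metric graph construction in [17].

## III. PRELIMINARIES AND PROBLEM STATEMENT

### A. Graph theoretic background

The vertex set is $V=\{1,\dots,n\}$, and $e=ij$ denotes an unordered pair of distinct vertices. For $U\subset V$, let $\partial U$ be the set of pairs with exactly one end in $U$. For a partition $\mathcal P$, let $\partial\mathcal P$ be the set of pairs it separates. Given weights $c_e$, we write $c(F)=\sum_{e\in F}c_e$.

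The principal submatrix of $A$ on $U$ is $A_U$, and $\mathbf e_i$ is a coordinate vector. The symbols $\ge$ and $\succeq$ denote the entrywise and semidefinite orders. Logarithms are natural. Standard properties of GGL matrices are collected in Lemma 6 of Appendix A.

### B. Similarity matrix

We assume that $S$ is symmetric, $s_{ii}>0$, and $s_{ij}<\sqrt{s_{ii}s_{jj}}$ for $i\ne j$. It may be singular or indefinite. Rescaling the variables leaves the loss unchanged, so we take $s_{ii}=1$ except in the constructions for Theorem 4.

For some $t\in[0,1)$ we then have $S\le(1-t)I+t\mathbf 1\mathbf 1^T$, with equal diagonals. Hence $\operatorname{tr}(SL)\ge(1-t)\operatorname{tr}L$ for every GGL matrix $L$, and all minima below are attained.

### C. Analysis of Problem 1

For $U\subset V$ define
$$H(U)=\min_L\{-\log\det L+\operatorname{tr}(S_UL)\}-|U|,$$
where $L$ ranges over GGL matrices indexed by $U$. The smallest loss of a matrix that is block diagonal along $\mathcal P$ is
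$$\Delta(\mathcal P)=\sum_{U\in\mathcal P}H(U)-H(V).$$
Merging parts cannot increase $\Delta$, and $\Delta^*$ is its minimum over partitions with $k$ parts.

If $\{ij:s_{ij}>0\}$ has at least $k$ components, then $\Delta^*=0$. Otherwise, a solution with more than $k$ components is improved by joining two of them with a weak edge on which $s_{ij}>0$. Thus, apart from the trivial case, requiring exactly $k$ components gives the same problem.

Suppose $C\succ0$ satisfies $C\ge S_U$ and has the same diagonal as $S_U$. Then $\operatorname{tr}(S_UL)\ge\operatorname{tr}(CL)$ for GGL matrices $L$, and therefore
$$H(U)\ge\log\det C.\tag{1}$$

Write $\Sigma=(\sigma_{ij})=\hat L^{-1}$ and $w_{ij}=-\hat l_{ij}$. A pair with $w_e>0$ is called an edge. The optimality conditions and Theorem 1 of [1] give
$$\Sigma\ge S,\qquad \sigma_{ii}=1,\qquad \sigma_e=s_e>0\ \text{ on edges}.\tag{2}$$
In particular, $H(V)=\log\det\Sigma$.

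### D. Proposed algorithm

On the edges of $\hat L$ define
$$a_e=w_es_e,\qquad c_e=w_e\min\Big\{2s_e,\ \frac{1-s_e^2}{s_e}\log\frac{1+s_e}{1-s_e}\Big\},\tag{3}$$
and set both weights to zero elsewhere. They satisfy
$$c_e\le2a_e,\qquad c_e\le3w_e(1-\sigma_e)\log\frac2{1-\sigma_e}.\tag{4}$$
For the second inequality, use $(1+s)/s\le3$ when $s\ge\frac12$, and $2s\le1<\frac32\log2$ when $s\le\frac12$.

**Algorithm 1** Graph learning with $k$ components

1. *Initialization:* compute $\hat L$ and the weights $c_e$. Set $\mathcal P=\{V\}$.
2. *GTI:* repeat $k-1$ times. Among all ways to split one part of $\mathcal P$ into two nonempty sets, apply one that cuts the least $c$-weight.
3. *GWE:* fit a GGL matrix on each part.

The second step needs $O(k)$ minimum cut computations.

## IV. BOUNDS ON THE LOSS

### A. Lower bounds

**Lemma 1.** *Let $\mathcal P$ be a partition.*

1. *For each $U\in\mathcal P$ we have $\log(1+a(\partial U))\le\Delta(\mathcal P)$. Moreover,*
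$$\sum_{U\in\mathcal P}\log(1+a(\partial U))\le2\Delta(\mathcal P).$$
2. *If $F\subset\partial\mathcal P$ becomes a forest when every part is contracted to a vertex, then*
$$\sum_{e\in F}-\log(1-\sigma_e^2)\le\Delta(\mathcal P).$$

*Proof.* Let $\mu(\omega)\ge0$ be the weights of closed walks given by Lemma 6 for $\hat L$. Jacobi's identity $\det\Sigma_U=\det\hat L_{V\setminus U}/\det\hat L$ yields
$$\log\det\Sigma_U=\sum_{\omega\text{ visits }U}\mu(\omega)-\sum_{i\in U}\log\hat l_{ii}.\tag{5}$$
Let $\kappa(\omega)$ be the number of parts visited by $\omega$. By (1), (2) and (5),
$$\Delta(\mathcal P)\ge\sum_\omega\mu(\omega)(\kappa(\omega)-1).\tag{6}$$
For disjoint sets $A,B$, equation (5) also shows that
$$\mathcal I(A,B):=\log\frac{\det\Sigma_A\det\Sigma_B}{\det\Sigma_{A\cup B}}$$
is the total weight of the walks visiting both sets.

We have $\mathcal I(\{i\},\{j\})=-\log(1-\sigma_{ij}^2)$. A walk visits both ends of at most $\kappa(\omega)-1$ pairs of $F$, so (6) proves part 2.

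For part 1, put $\mathcal I_U=\mathcal I(U,V\setminus U)$. Only walks with $\kappa\ge2$ contribute to $\mathcal I_U$, and they satisfy $\kappa\le2(\kappa-1)$. Hence $\mathcal I_U\le\Delta(\mathcal P)$ and $\sum_U\mathcal I_U\le2\Delta(\mathcal P)$.

By Jacobi's identity, $\mathcal I_U=\log\det(\Sigma_U\hat L_U)$. Since $\Sigma_U^{-1}\preceq\hat L_U$, the eigenvalues of this product are $1+\xi_t$ with $\xi_t\ge0$. The diagonal of $\hat L\Sigma=I$ gives
$$\sum_t\xi_t=\operatorname{tr}(\Sigma_U\hat L_U)-|U|=a(\partial U).$$
Thus $\mathcal I_U=\sum_t\log(1+\xi_t)\ge\log(1+a(\partial U))$. $\square$

### B. The cost of deleting edges

Let $h=\Sigma\mathbf 1$, which has positive entries. For an edge $e=ij$ put
$$b_e=\sqrt{h_j/h_i}\,\mathbf e_i-\sqrt{h_i/h_j}\,\mathbf e_j.$$
Because $\hat Lh=\mathbf 1$, comparing entries gives
$$\hat L=\operatorname{diag}(1/h_i)+\sum_ew_eb_eb_e^T.\tag{7}$$

**Theorem 1.** *For every set of pairs $F$, there is a GGL matrix $L$ that vanishes on $F$ and satisfies $\mathcal J(L)-\mathcal J(\hat L)\le c(F)$. In particular, $\Delta(\mathcal P)\le c(\partial\mathcal P)$.*

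*Proof.* We may assume that $F$ consists of edges. Divide it into $F_1$ and $F_2$, according to whether the first or the second term attains the minimum in (3).

We first replace the edges of $F_2$ by self-loops. For $e=ij\in F_2$ let
$$x_e=b_e^T\Sigma b_e=b_e^TSb_e=\frac{h_i}{h_j}+\frac{h_j}{h_i}-2s_e>0.$$
Summing the inequality $\sigma_{it}\ge\sigma_{ij}\sigma_{jt}$ of Lemma 6 over $t$ gives $h_i\ge s_eh_j$. Likewise $h_j\ge s_eh_i$, so
$$x_e\le(1-s_e^2)/s_e.\tag{8}$$
The matrix
$$D_e=b_eb_e^T+(\mathbf e_i+\mathbf e_j)(\mathbf e_i+\mathbf e_j)^T$$
is diagonal and has trace $x_e+2(1+s_e)$. Set $\theta_e=x_e/\operatorname{tr}D_e$ and
$$L'=\hat L+\sum_{e\in F_2}w_e(\theta_eD_e-b_eb_e^T).$$
Then $L'$ vanishes on $F_2$, its other off-diagonal entries are unchanged, and $\operatorname{tr}(SL')=\operatorname{tr}(S\hat L)$.

Let $L(z)\succ0$ be obtained from (7) by multiplying the term of each $e\in F_2$ by $\exp(z_e)$. Since $D_e\succeq b_eb_e^T$, we have $L'\succeq L(z)$ at $z_e=\log\theta_e$. In particular, $L'$ is a GGL matrix.

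By the Cauchy–Binet formula, $\det L(z)$ is a nonnegative combination of exponentials of linear functions of $z$. Its logarithm is therefore convex. Its logarithmic derivative in $z_e$ at zero is $w_ex_e$. Consequently,
$$\mathcal J(L')-\mathcal J(\hat L)\le-\sum_{e\in F_2}w_ex_e\log\theta_e=\sum_{e\in F_2}w_ex_e\log\Big(1+\frac{2(1+s_e)}{x_e}\Big).$$
The function $x\log(1+A/x)$ increases in $x>0$ for each $A>0$. Substituting (8) bounds the sum by $c(F_2)$.

Now set the entries of $L'$ on $F_1$ to zero. By Lemma 6, the result is a GGL matrix whose determinant is no smaller. The trace term increases by $2a(F_1)=c(F_1)$. $\square$

### C. Existence of light cuts

The bounds above can be exponentially far apart on a given cut. To control the minimum cut, we use the distance
$$d_{ij}=\min\{1,-\log\sigma_{ij}\}.$$
It is a metric because $\sigma_{ij}\ge\sigma_{it}\sigma_{tj}$. Note that $d_e\ge\delta$ implies $1-\sigma_e\ge\delta/2$, for $0<\delta\le1$.

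**Lemma 2.** *Let $0<\delta\le1$. If every vertex of $U$ is within distance $\delta/8$ of a set $T$, then*
$$\sum_{e\subset U,\ d_e\ge\delta}w_e(1-\sigma_e)\le|T|.$$

*Proof.* Let $Y=\Sigma_{V,T}\Sigma_T^{-1}\Sigma_{T,V}\succeq0$. Then $\operatorname{tr}(\hat LY)=|T|$, and $Y\le\Sigma$ by Lemma 6. The entry $y_{ii}$ is the variance of variable $i$ explained by regression on $T$. Hence, for $i\in U$,
$$y_{ii}\ge\max_{t\in T}\sigma_{it}^2\ge\exp(-\delta/4)\ge1-\delta/4.$$
For an edge $e=ij$ in the sum, the arithmetic–geometric mean inequality gives
$$b_e^TYb_e\ge2\sqrt{y_{ii}y_{jj}}-2y_{ij}\ge2(1-\sigma_e)-\delta/2\ge1-\sigma_e.$$
By (7), $\sum_ew_eb_e^TYb_e\le\operatorname{tr}(\hat LY)$, and every term is nonnegative. $\square$

**Lemma 3.** *Let $|U|\ge2$, and let $\lambda_1$ be the largest edge length in a minimum spanning tree of $(U,d)$. Then $U$ can be split in two by cutting $c$-weight at most $54\log(4n^2/\lambda_1)$.*

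*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the edge lengths of the tree. Choose $q$ maximizing $q^2\lambda_q$, and put $\delta=\lambda_q$. Then
$$\delta\ge\lambda_1/n^2,\qquad\sum_{i>q}\lambda_i\le q^2\delta\sum_{i>q}i^{-2}\le q\delta.$$
Delete the $q$ longest edges, leaving $q+1$ subtrees. By minimality of the tree, vertices in different subtrees are at distance at least $\delta$.

The vertices of a tree of total length $\Lambda$ can be covered by at most $1+\Lambda/\rho$ balls of radius $\rho$ centered at vertices. To see this, root the tree and take a vertex farthest from the root. Its highest ancestor within tree distance $\rho$ covers all descendants of that ancestor. Unless the ancestor is the root, remove its subtree and the edge above it, which have total length greater than $\rho$, and repeat.

With $\rho=\delta/8$, the subtrees therefore need at most $q+1+8q\le9(q+1)$ centers in total. By Lemma 2 and (4), the $c$-weight between different subtrees is at most $27(q+1)\log(4/\delta)$. Each such pair touches two subtrees. Thus some subtree is joined to the rest of $U$ by weight at most $54\log(4/\delta)$. $\square$

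## V. ANALYSIS OF ALGORITHM 1

**Theorem 2.** *Let $\tau=27\log(8n^2)$. For every $S$ and $k$, the partition $\mathcal P$ returned by Algorithm 1 satisfies*
$$\Delta(\mathcal P)\le\Big(54+\frac{4\tau}{\log(1+\tau)}\Big)\Delta^*=O\Big(\frac{\log n}{\log\log n}\Big)\Delta^*.$$

*Proof.* Let $\gamma_j$ be the weight cut by the $j$th split, which is applied to a partition with $j$ parts. By Theorem 1, $\Delta(\mathcal P)\le\sum_{j<k}\gamma_j$. We bound $\gamma_j$ in two ways.

Order the parts $V_1,\dots,V_k$ of an optimal partition so that $\alpha_j=a(\partial V_j)$ is nondecreasing. The sets $V_1,\dots,V_j$ cannot all be unions of the $j$ current parts, since they would then cover $V$. One of them therefore splits a current part, and (4) gives
$$\gamma_j\le2\alpha_j.\tag{9}$$

Next, let $\delta_1\ge\dots\ge\delta_{n-1}$ be the edge lengths of a minimum spanning tree of $(V,d)$. Put $y_j=\max\{0,\log(1/(2\delta_j))\}$. Deleting the $j$ longest edges leaves $j+1$ sets at mutual distance at least $\delta_j$. Some current part meets two of these sets, so each of its spanning trees has an edge of length at least $\delta_j$. Lemma 3 gives
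$$\gamma_j\le54\log(4n^2/\delta_j)\le2\tau+54y_j.\tag{10}$$

The minimum spanning tree of $V$ contains $k-1$ edges that join $V_1,\dots,V_k$ into a tree. The $j$th longest of them has length at most $\delta_j$. Since $1-\sigma_e^2\le\min\{1,2d_e\}$, part 2 of Lemma 1 gives
$$\sum_{j<k}y_j\le\Delta^*.\tag{11}$$

By (9), (10) and concavity of the logarithm,
$$\gamma_j\le2\min\{\alpha_j,\tau\}+54y_j\le\frac{2\tau}{\log(1+\tau)}\log(1+\alpha_j)+54y_j.$$
Summing over $j$ and using (11) and part 1 of Lemma 1 finishes the proof. $\square$

The same estimates give an exact algorithm when the optimal loss is bounded.

**Theorem 3.** *An optimal partition can be found with high probability using $n^{O(k\exp(\Delta^*))}$ operations and convex fits. If $s_{ij}\le1-\varepsilon$ for all $i\ne j$, where $0<\varepsilon\le1$, then*
$$\Delta^*\le6(k-1)\log(2/\varepsilon).$$
*The running time is therefore polynomial for fixed $k$ and $\varepsilon$.*

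*Proof.* The case in which $\{ij:s_{ij}>0\}$ has at least $k$ components is immediate. Otherwise $\Delta^*>0$, by part 2 of Lemma 1. Let $\lambda$ be the minimum of $a(\partial\mathcal P)$ over partitions with $k$ parts. Theorem 1 gives $\Delta^*\le2\lambda$.

Suppose $B\ge\Delta^*$, and put $\beta=(\exp(B)-1)/B$. In the notation of the preceding proof, Lemma 1 gives $\log(1+\alpha_j)\le B$. Hence $\alpha_j\le\beta\log(1+\alpha_j)$, and every optimal partition $\mathcal P^*$ satisfies
$$a(\partial\mathcal P^*)=\tfrac12\sum_j\alpha_j\le\beta\Delta^*\le2\beta\lambda.$$

Karger and Stein [14] show that the $k$-part partitions with cut weight at most $\rho$ times a positive minimum can all be listed, with high probability, in time $n^{O(\rho k)}$. For $B=1,2,\dots$, list them with $\rho=2\beta$ and fit each one. Stop when the best loss is at most $B$. With high probability this happens at $B=\lceil\Delta^*\rceil$, with an optimal partition.

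For the second claim, apply Lemma 2 with $T=U$ and with $\delta$ equal to the smallest distance between distinct vertices. By (2) and (4), the total $c$-weight inside any set $U$ is at most $3|U|\log(2/\varepsilon)$. Some vertex can thus be split off at cost at most $6\log(2/\varepsilon)$, which bounds every $\gamma_j$. $\square$

**Remark 1.** As in [1], we treat a convex fit as a primitive. For rational input it can be computed to any polynomial number of bits in polynomial time. By part 2 of Lemma 1, a nonzero $\Delta^*$ is at least the square of the smallest positive correlation. Sufficiently accurate weights therefore increase the ratio in Theorem 2 by at most one. In Theorem 3, optimality holds up to the precision with which the fits are compared.

## VI. LIMITS OF GRAPH TOPOLOGY INFERENCE

Algorithm 1 computes $\hat L$ before it chooses a topology. The usual rules that work directly on $S$, including both GTI rules of [1], have a much larger ratio.

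**Proposition 1.** *Let $n=3m$ with $m\ge3$. There is a positive definite correlation matrix $S\ge0$ on which each of the following gives a bipartition with loss at least $\frac{m-2}9\Delta^*>0$:*

- *a minimum cut for weights $\psi(s_{ij})$, where $\psi$ is any nondecreasing function on $[0,1]$ that vanishes exactly at zero;*
- *thresholding $S$ at a common level that leaves two components.*

*Proof.* See Appendix B. $\square$

The rest of this section proves a lower bound for all efficient algorithms.

**Theorem 4.** *Fix $k\ge2$, and restrict Problem 1 to rational positive definite matrices $S\ge0$.*

1. *Approximation within any constant factor is NP-hard.*
2. *Unless ETH fails, no polynomial-time algorithm has ratio $o(\log n/\log\log n)$.*

We first construct a covariance matrix that can be cut cheaply, provided that certain vertices each stay with one of three designated neighbors. We then force chosen pairs of vertices to stay together.

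### A. A penalty for stranded vertices

Let $0<\varepsilon\le\frac13$, with $p=\varepsilon^{-2}$ an integer. The set $V_0$ consists of $3p$ *core* vertices and $p$ *ports*. Each port $u$ has its own triple $T_u$ of core vertices, and the triples are disjoint. Take independent standard normal variables $Z$ and $(G_i)_{i\in V_0}$. For core vertices $y$ and ports $u$, define
$$X_y=Z+\varepsilon G_y,\qquad X_u=Z+G_u+\sum_{y\in T_u}G_y.$$

The covariance matrix $S_0$ of $X$ is positive definite. Its diagonal entries are $1+\varepsilon^2$ on the core and $5$ on the ports. Its entry at $uy$ is $1+\varepsilon$ if $y\in T_u$, and all other entries equal $1$.

Write $H_0$ and $\Delta_0$ for the functions associated with $S_0$. A port $u\in U$ is *stranded* in $U$ if $T_u\cap U=\emptyset$.

**Lemma 4.** *If a bipartition $\mathcal P$ of $V_0$ strands $q$ ports, then $\Delta_0(\mathcal P)\ge q\varepsilon/2-1$. If $q=0$, then $\Delta_0(\mathcal P)\le\log(1+3p^2)+1$.*

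*Proof.* Put $v=5-(1+\varepsilon)^2$ and
$$f(m)=\log\det(\varepsilon^2I_m+\mathbf 1\mathbf 1^T)=m\log\varepsilon^2+\log(1+mp).$$
Let $U$ contain $m$ core vertices and $p_U$ ports, of which $q_U$ are stranded.

For a lower bound on $H_0(U)$, keep the core variables. Replace each port by $\beta_uZ$ plus independent noise of variance $5-\beta_u^2$. Here $\beta_u=1$ for stranded ports and $\beta_u=1+\varepsilon$ for the others.

The new covariance matrix dominates $(S_0)_U$ entrywise and has the same diagonal. The conditional covariance of its ports given the core dominates the noise covariance in the semidefinite order. Since $\log(4/v)\ge\varepsilon/2$, inequality (1) gives
$$H_0(U)\ge f(m)+p_U\log v+q_U\varepsilon/2.\tag{12}$$

For an upper bound, assume $q_U=0$ and choose $y(u)\in T_u\cap U$ for each port in $U$. Regression of $X_u$ on $X_{y(u)}$ has coefficient $\beta=(1+\varepsilon)/(1+\varepsilon^2)$ and residual variance
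$$v'=5-\frac{(1+\varepsilon)^2}{1+\varepsilon^2}\le v(1+\varepsilon^2).$$
Take the GGL matrix $(\varepsilon^2I_m+\mathbf 1\mathbf 1^T)^{-1}$ on the core, pad it with zeros, and add
$$\frac1{v'}\sum_u(\mathbf e_u-\beta\mathbf e_{y(u)})(\mathbf e_u-\beta\mathbf e_{y(u)})^T.$$
The result is a GGL matrix $L$ with $\operatorname{tr}((S_0)_UL)=|U|$ and $-\log\det L=f(m)+p_U\log v'$. Hence
$$H_0(U)\le f(m)+p_U\log v+p_U\varepsilon^2\qquad\text{if }q_U=0.\tag{13}$$

Whenever $m+m'=3p$, we have
$$0\le f(m)+f(m')-f(3p)\le\log(1+3p^2).$$
Recall that $p\varepsilon^2=1$. The first claim follows by applying (12) to the two parts and (13) to $V_0$. The second follows by applying (13) to the parts and (12) to $V_0$. $\square$

### B. Forcing vertices into the same component

A long path of highly correlated variables is expensive to cut, yet it can have almost no effect on the fit of its endpoints.

**Lemma 5.** *Let $F$ be a set of at most $4p$ pairs in $V_0$, and let $\ell\ge2$. Join the ends of each pair by a path with $\ell-1$ new interior vertices. There is a positive definite extension $S\ge0$ of $S_0$ to these vertices such that every bipartition $\mathcal P$ has the following properties.*

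1. *If $\mathcal P$ splits a path, then $\Delta(\mathcal P)\ge\log(\ell/(32p))$.*
2. *Otherwise, $\mathcal P$ restricts to a bipartition $\mathcal P_0$ of $V_0$, and $|\Delta(\mathcal P)-\Delta_0(\mathcal P_0)|\le1$.*

*If $1/\varepsilon$ is an integer, then $S$ is rational and can be computed in time polynomial in $p$ and $\ell$.*

*Proof.* Put $\phi=1/(32p)$. For a pair $xy\in F$, define the variables on its path by
$$Y_j=(1-j/\ell)X_x+(j/\ell)X_y+B_j,\qquad 0\le j\le\ell.$$
Here $B$ is a Gaussian random walk with step variance $1/(\phi\ell)$, conditioned on $B_0=B_\ell=0$. Thus $\operatorname{Cov}(B_i,B_j)=i(\ell-j)/(\phi\ell^2)$ for $i\le j$. These bridges are independent of each other and of $X$.

Let $S$ be the joint covariance matrix. It is positive definite, all its entries are at least $1$, and it is computable as claimed. Also, $\operatorname{Var}(X_x-X_y)\le8$.

For part 1, consecutive variables on a path satisfy
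$$\operatorname{Var}(Y_j-Y_{j-1})\le\frac8{\ell^2}+\frac{\ell-1}{\phi\ell^2}\le\frac1{\phi\ell}.$$
Their correlation $r$ is positive, and
$$1-r^2=\min_t\frac{\operatorname{Var}(Y_j-tY_{j-1})}{\operatorname{Var}Y_j}\le\frac1{\phi\ell}.$$
The fitted correlation is at least $r$, by (2). Part 2 of Lemma 1, applied to a separated consecutive pair, gives $\Delta(\mathcal P)\ge\log(\phi\ell)$.

For part 2, suppose that $U$ contains $t_U$ whole paths and is disjoint from the others. Put $U_0=U\cap V_0$ and
$$E(U)=H(U)-\log\det S_U,\qquad E_0(U_0)=H_0(U_0)-\log\det(S_0)_{U_0}.$$
Each is twice the smallest Kullback–Leibler divergence from the corresponding Gaussian law to a centered Gaussian law with GGL precision. Marginalization preserves GGL precision and cannot increase the divergence. Hence $E_0(U_0)\le E(U)$.

Conversely, let $L$ be optimal for $U_0$. Add $\phi(\mathbf e_x-\mathbf e_y)(\mathbf e_x-\mathbf e_y)^T$ for each path in $U$. This increases the objective by at most $8\phi t_U$. Extend the resulting model to $U$ using the true conditional law of the interior vertices, which leaves the divergence unchanged.

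For each path, that conditional law adds the quadratic form
$$\phi\ell\sum_{j=1}^\ell(Y_j-Y_{j-1})^2-\phi(X_x-X_y)^2$$
to the precision. The last term cancels the one we added, so the extended precision is a GGL matrix. Therefore
$$0\le E(U)-E_0(U_0)\le8\phi t_U.$$

Finally, $\log\det S_U-\log\det(S_0)_{U_0}$ is a fixed multiple of $t_U$, and so cancels in the loss. Applying these facts to both parts and to the whole vertex set gives $|\Delta(\mathcal P)-\Delta_0(\mathcal P_0)|\le8\phi|F|\le1$. $\square$

### C. Proof of Theorem 4

*Proof.* We reduce from the following NP-complete form of set splitting [18]. The input consists of $N$ elements and $M\ge1$ triples of elements, with repetitions inside a triple allowed. The question is whether the elements have a *proper* two-coloring, that is, one with no monochromatic triple.

*Construction.* For an integer $K\ge1$ put
$$K'=2K+4,\qquad\varepsilon=\frac1{NMK'},\qquad D=NM(K')^2,\qquad p=NMD=\varepsilon^{-2}.$$
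For every element $x$ and every input triple, create $D$ ports labeled $x$. Label the three core vertices of each such port by the elements of that triple.

Connect the vertices carrying each label by a tree, and let $F$ be the union of these trees. Apply Lemma 5 with $\ell=32p\,3^K$. The resulting number of vertices satisfies
$$3^K\le n\le128p^23^K.$$

*A proper coloring gives a small loss.* Split the vertices and their paths according to the colors of their labels. No path is split and no port is stranded. For $k=2$, Lemmas 4 and 5 give
$$\Delta^*\le\log(1+3p^2)+2\le4\log(NMK')+4.\tag{14}$$

*A loss below $K$ gives a proper coloring.* By Lemma 5, a bipartition with loss below $K$ splits no path. It therefore colors the elements, and it uses both colors. Suppose that some triple is monochromatic, and take an element $x$ of the other color. The $D$ ports created for $x$ and this triple are stranded. The loss is then at least $D\varepsilon/2-2=K$, a contradiction.

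*Larger $k$.* Add $k-2$ independent variables of unit variance. They are isolated in every fit [1, Theorem 2] and contribute zero to $H$, so (14) still holds. Any partition with $k$ parts divides the original vertices into at least two parts. Merging these into exactly two cannot increase the loss. A loss below $K$ therefore still gives a proper coloring.

*Choice of $K$.* Suppose an algorithm has constant ratio $\rho$, and take $K=\lceil5\rho\log(NM)\rceil$. Then $n$ is polynomial in $NM$. For large $NM$, the right side of (14) times $\rho$ is below $K$. The algorithm thus finds a proper coloring whenever one exists, which proves part 1.

Now suppose the ratio is $o(\log n/\log\log n)$. Fix any $\eta>0$ and take $K=\lceil(NM)^\eta\rceil$. Then $\log n=\Theta(K)$, and the right side of (14) is $O(\log K)$. On a colorable instance the algorithm returns a loss $o(K)$, and hence a proper coloring. Its running time is $\exp(O((NM)^\eta))$. Since 3-SAT reduces polynomially to set splitting and $\eta$ is arbitrary, this contradicts ETH. $\square$

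## VII. CONCLUSION

Under ETH, the best polynomial-time ratio for the likelihood loss of a GGL matrix with $k$ components has order $\log n/\log\log n$. It is achieved by one unconstrained fit, a sequence of minimum cuts with the weights (3), and a refit. For fixed $k$, hard instances must contain correlations approaching one, since an optimal partition can otherwise be found in randomized polynomial time. These are worst-case results. We have not optimized the constants or evaluated the algorithm numerically.

## APPENDIX

### A. Properties of GGL matrices

**Lemma 6.** *Let $L$ be a GGL matrix with inverse $\Sigma$.*

1. *We have $\Sigma\ge0$, and principal submatrices and Schur complements of $L$ are GGL matrices.*
2. *For every $T$, we have $\Sigma_{V,T}\Sigma_T^{-1}\Sigma_{T,V}\le\Sigma$. In particular, $\sigma_{it}\sigma_{tj}\le\sigma_{ij}$ if $\sigma_{tt}=1$.*
3. *There are summable weights $\mu(\omega)\ge0$ on closed walks such that, for every $U$,*
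$$\log\det L_U=\sum_{i\in U}\log l_{ii}-\sum_{\omega\text{ inside }U}\mu(\omega).$$
4. *Setting symmetric pairs of off-diagonal entries of $L$ to zero gives a GGL matrix whose determinant is no smaller.*

*Proof.* Part 1 is standard for M-matrices [19]. The difference of the two matrices in part 2 is $(L_{V\setminus T})^{-1}$ padded with zeros, which is nonnegative.

Write $L=P^{1/2}(I-Q)P^{1/2}$, where $P$ is the diagonal of $L$ and $Q\ge0$. By the Perron–Frobenius theorem, the spectral radius of $Q$ is its largest eigenvalue, which is below one. Hence
$$\log\det(I-Q_U)=-\sum_{t\ge1}\operatorname{tr}(Q_U^t)/t.$$
Part 3 follows by giving the closed walk $(i_1,\dots,i_t,i_1)$ the weight $q_{i_1i_2}\cdots q_{i_ti_1}/t$. Setting entries of $Q$ to zero increases neither its spectral radius nor any of these weights, which proves part 4. $\square$

### B. Proof of Proposition 1

*Proof.* Divide $V$ into sets $A,B,C$ of size $m$, and fix $b\in B$. Let $S$ have unit diagonal and the following off-diagonal entries:

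- $r$ inside $A$, inside $B$, and between $b$ and $C$;
- $r/2$ on a matching of $m-2$ pairs between $A$ and $B$;
- $1/2$ inside $C$, and zero elsewhere.

For small $r>0$, this matrix is positive definite. The cut $\{A,B\cup C\}$ has weight $(m-2)\psi(r/2)$, while every other cut has weight at least $(m-1)\psi(r)$. It is also the only bipartition obtainable by thresholding.

We first bound $\Delta^*$ from above. Glue the fitted Gaussian law on $A\cup B$ to the law with covariance $S_{C\cup\{b\}}$, making the two conditionally independent given $b$. The resulting covariance dominates $S$ entrywise, so (1) gives
$$H(V)\ge H(A\cup B)+\log\det S_{C\cup\{b\}}.$$
Since $S_C^{-1}$ is a GGL matrix, $H(C)=\log\det S_C$. Splitting off $C$ therefore gives
$$\Delta^*\le-\log(1-r^2\mathbf 1^TS_C^{-1}\mathbf 1)\le-\log(1-2r^2).$$
Also $\Delta^*>0$, by part 2 of Lemma 1.

Now let $r\to0$ with $m$ fixed. By Fischer's inequality and (1),
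$$\log\det\Sigma_{A\cup B}\ge\log\det\Sigma-\log\det\Sigma_C\ge\log\det S-\log\det S_C\to0.$$
As $\Sigma_{A\cup B}$ has unit diagonal, it tends to $I$. Put $R=\Sigma_A^{-1/2}\Sigma_{A,B}\Sigma_B^{-1/2}$. By (6) and $\Sigma\ge S$,
$$\Delta(\{A,B\cup C\})\ge\mathcal I(A,B)=-\log\det(I-RR^T)\ge\|R\|_F^2\ge(1-o(1))\frac{(m-2)r^2}4.$$
The ratio is thus at least $(1-o(1))(m-2)/8$, which proves the claim for small $r$. $\square$
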